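# Duels with many optimal arms: the optimal scaling law for test-time selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner that samples candidate solutions, a proportion $p$ of which are correct, and selects one using $T$ noisy pairwise comparisons. The judge prefers a correct candidate to an incorrect one with probability at least $1/2+\Delta$, and is otherwise arbitrary. This is the model of Chen et al. for the test-time compute of language models. We determine its optimal scaling law: the minimax probability of error is
$$\exp\Big(-\Theta\big(T\Delta^2\min\{p,\ \log^{-2/3}(T\Delta^2)\}\big)\Big).$$
Our algorithm does not need to know $p$, and improves on knockout tournaments, whose best known guarantee has the power $1$ in place of $2/3$. The lower bound shows that the error cannot in general decay exponentially in $T$. Its logarithmic factor appears on a single problem for all budgets, even if the learner knows that problem. It also persists, in the minimax sense, for Bradley–Terry judges. Finally, if the judge may depend on the history, the optimal power is exactly $1$.

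## 1 Introduction

A common way to spend computation at test time is to sample many solutions from a language model and have a judge compare them in pairs. Chen et al. [4] gave this procedure a theoretical basis. They assume only that correct solutions are sampled with positive probability, and that the judge does better than chance when exactly one of two solutions is correct. They prove that a knockout tournament then has vanishing error, and call such a guarantee a *provable scaling law*.

Their bound is exponential in the number of candidates and in the number of comparisons per match. The budget $T$ is the product of the two, so the error they guarantee is about $\exp(-c\sqrt{Tp\Delta^2})$. With a perfect verifier it would be $(1-p)^T$. To our knowledge the optimal law has remained open, as has the more basic question of whether it is exponential in $T$.

We settle this question, starting from an idea of de Heide, Cheshire, Ménard and Carpentier [5] for bandits with many optimal arms. To reach error $\delta$ one must sample about $\log(1/\delta)/p$ arms, and such a sample typically contains about $\log(1/\delta)$ optimal ones. No single one of them needs to be protected with confidence $1-\delta$. It is enough that losing all of them requires many separate accidents. With comparisons, this evidence has to be transferred from many arms to the one that is returned. We find the exact cost of the transfer.

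### 1.1 Setting

A *reservoir* is a probability distribution on a set $\mathcal A$ of arms. An unknown subset $\mathcal A^*$ of arms is *optimal* and the others are *sub-optimal*. Arms $a_1,a_2,\dots$ are drawn independently from the reservoir, and the learner refers to them only by their indices.

In each round $t\le T$ the learner chooses two indices $I_t\ne J_t$ and observes the winner of a *duel* between these arms. Its choices may depend on past outcomes and on internal randomness. It finally returns an arm $\hat a_T$, and we study
$$e(T)=\mathbb P(\hat a_T\notin\mathcal A^*).$$

**Stationary judges.** Given the arms and the past, $a$ beats $b$ with probability $P(a,b)=1-P(b,a)$, where $P$ is fixed and unknown. For $\Delta\in(0,1/2]$, let $\mathfrak B_{\Delta,p}$ be the set of problems in which $\mathcal A^*$ has probability at least $p$ and
$$P(a,b)\ge 1/2+\Delta\qquad\text{for all }a\in\mathcal A^*,\ b\notin\mathcal A^*.\tag{1}$$
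Nothing is assumed about two optimal arms or two sub-optimal arms.

**History-dependent judges.** In the larger class $\mathfrak H_{\Delta,p}$, the winning probabilities may also depend on the past duels, provided that (1) holds in every round.

**Equivalent settings.** The class $\mathfrak B_{\Delta,p}$ is Assumption 2.1 of [4], with $p_{\rm gen}=p$ and $p_{\rm comp}=1/2+\Delta$. A judge with a position bias is made antisymmetric by presenting each pair in random order. Our algorithms use at most $T$ arms, and our lower bounds allow unlimited arms. The rates are therefore unchanged if generating an arm counts toward the budget.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and
$$\tau=T\Delta^2,\qquad \lambda=\log(e+\tau).$$

### 1.2 Contributions

**Stationary judges.** We give an algorithm that does not take $p$ as input and satisfies (Theorem 1)
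$$e(T)\le 4\exp\big(-c\,\tau\min\{p,\lambda^{-2/3}\}\big).$$
Theorem 2 gives a matching lower bound for $p\le1/2$ and $\Delta\le1/4$. Hence, for $\delta$ below a universal constant, the budget necessary and sufficient for error $\delta$ is of order
$$\frac{\log(1/\delta)}{\Delta^2}\left(\frac1p+\Big(\log\log\frac1\delta\Big)^{2/3}\right).$$

Here is the intuition for the power $2/3$. A knockout among $M\approx\log(1/\delta)$ mostly optimal arms has $L=\log_2M$ rounds, and each round costs about $M/\Delta^2$ duels. We instead merge $2^W$ groups of arms at once, which takes only $L/W$ rounds. The leader of each merger is found by a sequential test with $W$ phases, and we must keep a reserve of $W^2M/\Delta^2$ duels for tests that fail late. Balancing $L/W$ against $W^2$ gives $L^{2/3}$.

The lower bound has a mirror structure. Each time the number of duels of an arm doubles, its apparent strength drops by $1/W$. Hiding this drift costs a fraction $1/W^2$ of the budget. Hiding the boundary between optimal and sub-optimal arms at one of $L$ scales costs a fraction $W/L$.

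**Structure of the judge: what matters and what does not.** Assuming a Bradley–Terry judge does not improve the minimax law (Theorem 3). Stationarity, on the other hand, matters: over $\mathfrak H_{\Delta,p}$ the optimal exponent is $\tau\min\{p,\lambda^{-1}\}$ (Theorems 4 and 5).

For fixed $p$ and $\Delta$, the results compare as follows.

| Result | Judge | Order of $\log(1/e(T))$ |
|---|---|---|
| Knockout with equal matches [4] | stationary | at least $\sqrt T$ |
| Knockout with doubling matches, from [12] | stationary | at least $T/\log T$ |
| Theorems 1–3 | stationary, or Bradley–Terry | exactly $T/\log^{2/3}T$ |
| Theorems 4–5 | history-dependent | exactly $T/\log T$ |

### 1.3 Related work

**Test-time selection.** Theorem 2.3 of [4] bounds the error of a knockout with $N$ candidates and $K$ duels per match by $(1-p)^N+\lceil\log_2N\rceil e^{-2K\Delta^2}$. That paper also proves a power law for fixed $K$, and analyses a league under an incomparable assumption. Tournaments for test-time selection are studied empirically in [9], and the problem of learning the comparator is studied in [10].

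**Noisy comparisons.** Knockouts with growing match lengths go back to Feige et al. [6]. Leucci and Liu [12] seek a top-ranked element of a totally ordered set, where every comparison is correct with probability bounded away from $1/2$. They use a first knockout to make good elements frequent, and a second one whose match lengths double. Their analysis only needs (1), and gives the exponent $\tau\min\{p,\lambda^{-1}\}$ in our model. This is the strongest earlier guarantee that we know of, and we use both knockouts as subroutines (Lemma 1). See [11] for other quantiles.

The model of [11, 12] excludes near-ties, so our lower bounds for stationary judges make no claim about it. Comparators that are adversarial on close pairs appear in [1, 2]. For finitely many arms with a Condorcet winner, see [13].

**Infinitely many arms with rewards.** When optimal arms share the same mean and rewards are observed, the elimination algorithm of [5] has exponent of order $\tau p/\log T$. The term $\tau p$ in our lower bound is the analogue of their Theorem 5.

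For finding an arm nearly as good as a given quantile, Grossman and Moshkovitz [8] and Gong and Sellke [7] test arms in phases against slowly decreasing thresholds. Gong and Sellke prove that $T/\log^2T$ is the optimal exponent there, using an adversary that slowly degrades frequently sampled arms. We borrow both the test and the slow degradation. Averaging over scales in a fixed-budget lower bound is in the spirit of [3]. The merging scheme, the hidden boundary and the resulting power $2/3$ are, to our knowledge, new.

## 2 Stationary judges

We first describe the algorithm, then prove that its rate is optimal, and finally show that the Bradley–Terry assumption does not help.

### 2.1 Upper bound

A *match of strength* $x\ge1$ consists of the smallest odd number of duels that is at least $x/(2\Delta^2)$, and is decided by majority. By Hoeffding's inequality, a sub-optimal arm beats an optimal one with probability at most $e^{-x}$.

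We measure *cost* in units of $\Delta^{-2}$ duels. The budget is then $\tau$, and a match of strength $x$ costs at most $x$. A *game* is a match of strength 24. A match between an arm and itself is decided by a fair coin.

The main subroutine maintains disjoint *teams* of arms, each with a *leader*. The *weight* of a team is its number of arms, and its leader need not be one of them. Given $M=2^h$, set
$$W=\lceil(h+1)^{1/3}\rceil,\qquad F=2^W,\qquad R=\max\Big\{0,\Big\lfloor\frac{h-18-2W}{W}\Big\rfloor\Big\}.$$
For $0\le i\le R$, we will build $n_i$ teams of weight $w_i$, where
$$w_i=MF^{\,i-R},\qquad n_R=1,\qquad n_i=F(n_{i+1}+7).$$

> **Algorithm 1: Merge$(S,M)$**
>
> **Input:** $M=2^h$ and a pool $S$ of at least $15M$ arms.
>
> 1. Form $n_0$ disjoint teams of $w_0$ arms from $S$. The leader of each is the winner of a knockout among its arms, in which round $i$ has strength $2^{i-1}+2$.
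> 2. For $i=0,\dots,R-1$, perform the following *merger* $n_{i+1}$ times, with $w=w_i$.
>    - Take $8F$ of the remaining teams of weight $w$. Put their leaders on trial in cyclic order until one is accepted.
>    - A *trial* of $u$ has phases $j=0,\dots,W$. In phase $j$, the arm $u$ plays $2^jw/F$ new games against each of the $8F$ leaders. It is rejected at once if the fraction $Y_j$ of these games that it wins is below $b_j=\frac38-\frac{j}{8W}$. It is accepted if it passes phase $W$.
>    - When $u$ is accepted, choose $F$ teams against whose leaders it won at least $1/8$ of its games in phase $W$. Replace them by their union, led by $u$.
> 3. Return the leader of the team of weight $M$.
>
> **Safeguard:** before each trial, if more than $2^{15}W^2M$ games have been played, stop and return any arm.

**Proposition 1.** *Merge$(S,M)$ is well defined and always costs at most $CM(h+1)^{2/3}$. If the arms of $S$ are independent and each is sub-optimal with probability at most $1/10$, it returns a sub-optimal arm with probability at most $2e^{-M/4}$.*

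The full algorithm prepares pools for all values of $p$ at once. Here $C_0$ is a large universal constant.

> **Algorithm 2: Team Selection**
>
> **Input:** $T$ and $\Delta$.
>
> 1. Let $n=2^J$ be the largest power of two with $C_0n\le\tau$. If there is none, return any arm.
> 2. Draw $16n$ arms and play $J$ knockout rounds, with strength $i+2$ in round $i$. Let $S_j$ be the survivors after round $j$, and let $M_j=2^{J-j}$.
> 3. Let $j_0=\lceil\frac23\log_2(J+1)\rceil$. For $j_0\le j\le J$, let $x_j=\mathrm{Merge}(S_j,M_j)$.
> 4. Set $y=x_J$. For $j=J-1,\dots,j_0$, replace $y$ by the winner of a match of strength $M_j$ between $y$ and $x_j$. Return $y$.

**Theorem 1.** *Team Selection uses at most $T$ duels. For every $p\in(0,1]$ and every problem in $\mathfrak B_{\Delta,p}$,*
$$e(T)\le4\exp\big(-c\,\tau\min\{p,\lambda^{-2/3}\}\big).$$

**Corollary 1.** *There is an algorithm with $T$ as its only input such that, for all $\Delta$ and $p$ and every problem in $\mathfrak B_{\Delta,p}$,*
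$$e(T)\le C\log(2/\Delta)\exp\left(-\frac{c\,\tau\min\{p,\lambda^{-2/3}\}}{\log^2(2/\Delta)}\right).$$

These results are proved in Appendix A.1.

**Remark 1.** The idea of [5] enters twice. First, a team of weight $M$ can have a sub-optimal leader only through accidents of total weight $M$, although no individual optimal arm is protected. Second, a constant fraction of the leaders in every merger are good enough to be accepted. This allows trials to start with little evidence, since a whole cycle of rejections requires many accidents.

### 2.2 Lower bound

**Theorem 2.** *Let $\Delta\le1/4$.*

*(i) There is a problem in $\mathfrak B_{\Delta,3/4}$ on which, for every $T$ and every algorithm,*
$$e(T)\ge c\exp\big(-C\tau\lambda^{-2/3}\big).$$

*(ii) For every $p\le1/2$, there is a problem in $\mathfrak B_{\Delta,p}$ on which, for every $T$ and every algorithm,*
$$e(T)\ge\tfrac1{16}\exp(-44\,\tau p).$$

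The proof is in Appendix A.2. Since $\mathfrak B_{\Delta,3/4}\subset\mathfrak B_{\Delta,p}$, the two parts together match Theorem 1. The problem in (i) depends on neither the budget nor the algorithm, so knowing the reservoir and the judge does not restore exponential decay.

### 2.3 Impossibility of exploiting a Bradley–Terry judge

The judge in Theorem 2(i) has a rather artificial form. A *Bradley–Terry* judge has $P(a,b)=\sigma(\phi(a)-\phi(b))$, where $\phi$ is a real score and $\sigma(x)=1/(1+e^{-x})$. The following theorem is proved in Appendix A.3.

**Theorem 3.** *For each $\Delta\in(0,1/2)$ there is a constant $C_\Delta$ with the following property. For every $T\ge4$ and every algorithm, some problem in $\mathfrak B_{\Delta,3/4}$ with a Bradley–Terry judge has*
$$e(T)\ge\tfrac14\exp\big(-C_\Delta T/\log^{2/3}T\big).$$

## 3 History-dependent judges

### 3.1 Upper bound

The analysis of Merge uses stationarity to compare consecutive phases of a trial. Without stationarity we fall back on the knockouts of [12]. In Algorithm 2, take $j_0=\lceil\log_2(J+1)\rceil$, and let $x_j$ be the winner of a knockout among $M_j$ arms of $S_j$, with strength $2^{i-1}+2$ in round $i$.

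**Theorem 4.** *This algorithm uses at most $T$ duels. For every $p$ and every problem in $\mathfrak H_{\Delta,p}$,*
$$e(T)\le4\exp\big(-c\,\tau\min\{p,\lambda^{-1}\}\big).$$

### 3.2 Lower bound

**Theorem 5.** *Let $\Delta\le1/4$. For every $T$ there is a problem in $\mathfrak H_{\Delta,1/2}$ on which every algorithm has*
$$e(T)\ge c\exp(-C\tau/\lambda).$$

Together with Theorem 2(ii), this matches Theorem 4. Whenever (1) leaves it a choice, the judge favours the arm that has been compared less often. Both theorems are proved in Appendix B.

## 4 Conclusion and open questions

Under the assumption of [4], the optimal error after $T$ comparisons is $\exp(-\Theta(T/\log^{2/3}T))$ for fixed $p$ and $\Delta$. It becomes $\exp(-\Theta(T/\log T))$ when the judge may depend on the history.

These results identify rates. Our constants are large, and we do not claim that Merge beats a knockout at practical budgets. We do not know the exact price of adapting to $\Delta$, which Corollary 1 bounds by $\log^2(2/\Delta)$ in the exponent. Merge is also sequential, and it would be useful to know how many parallel batches are needed to attain the optimal law.

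## Appendix A. Proofs for stationary judges

Lemmas 1–3 are stated and proved in Appendix C.

### A.1 Upper bound

**Proof of Proposition 1.**

**Preliminary considerations.** The definitions give $R\le W^2$ and $\log_2w_0\le21W$. Since $n_iw_i=n_{i+1}w_{i+1}+7w_{i+1}$ and $F\ge2$, we have
$$n_iw_i\le15M\qquad(0\le i\le R).\tag{2}$$
So the pool is large enough. By Lemma 1(ii), the initial knockouts cost $O(MW)$, and the initial leaders are independent and each sub-optimal with probability at most $e^{-w_0}$. This proves the proposition if $R=0$.

Assume from now on that $R\ge1$. Then $w_0\ge2^{18}4^W\ge\max\{F,2^{18}W^2\}$. In particular, all numbers of games are integers.

Before each merger at level $i$, at least $n_i-(n_{i+1}-1)F=8F$ teams remain. Suppose an accepted arm wins at least $1/8$ of its last-phase games against a fraction $\varphi$ of the leaders. Then $1/4\le\varphi+(1-\varphi)/8$, so $\varphi\ge1/7$, and the required $F$ teams exist.

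Phase $j$ of a trial has $m_j=8\cdot2^jw$ games. A trial ending in phase $j$ has fewer than $2m_j\le16Fw\le16M$ games. By the safeguard, at most $2^{16}W^2M$ games are played in total, which proves the cost bound. Each trial has at least $8w_0$ games, so there are at most $M$ trials.

**Step 1: Late rejections are unlikely.** Fix a merger. Let $\beta(u)$ be the probability that $u$ wins a game against one of its $8F$ leaders chosen uniformly at random. By antisymmetry, $\beta$ has average $1/2$ over these leaders. Call a leader *strong* if $\beta(u)\ge7/16$. Since $\beta\le1$, at least a fraction $1/9$ of the leaders are strong.

Call a rejection *unlucky* if it occurs in a phase $j\ge1$ or if the rejected leader is strong. Condition on the arms and on the history before a trial of $u$. Each $Y_j$ is then an average of $m_j$ independent Bernoulli variables, and has mean $\beta(u)$.

A rejection in phase $j\ge1$ requires both $Y_{j-1}\ge b_{j-1}$ and $Y_j<b_j$. These thresholds differ by $1/(8W)$. Depending on which side of their midpoint $\beta(u)$ lies, one specified event of the two is a deviation of at least $1/(16W)$. A rejection of a strong leader in phase 0 is a deviation of at least $1/16$. In both cases Hoeffding's inequality gives
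$$\mathbb P(\text{unlucky rejection in phase }j)\le\exp\big(-m_j/(256W^2)\big).$$

Let $X$ be the number of games in the trial if it ends in an unlucky rejection, and $0$ otherwise. With $\eta=1/(1024W^2)$, we obtain conditionally
$$\mathbb E e^{\eta X}\le1+\sum_{j=0}^We^{-m_j/(512W^2)}\le1+\sum_{j=0}^W\frac{512W^2}{m_j}\le1+\frac{128W^2}{w_0}\le2.$$
Let $U$ be the sum of $X$ over all trials. There are at most $M$ of them, so iterated conditioning gives $\mathbb Ee^{\eta U}\le2^M$. By Markov's inequality,
$$\mathbb P(U\ge2048W^2M)\le2^Me^{-2M}\le e^{-M}.\tag{3}$$

**Step 2: The safeguard is rarely used.** Consider a merger, whether completed or interrupted. Split its trials into complete cycles of $8F$ rejections and a remainder.

Every rejection that is not unlucky uses exactly $m_0=8w$ games. In a complete cycle, at least $1/9$ of the rejections are unlucky, and each of those uses at least $m_0$ games. So the other rejections in the cycle use at most eight times as many games as the unlucky ones. In the remainder, rejections that are not unlucky use at most $64Fw$ games, and the acceptance uses at most $16Fw$.

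Summing over mergers and using (2), the total number of games is at most
$$9U+80\sum_{i=1}^Rn_iw_i\le9U+1200W^2M.$$
This exceeds $2^{15}W^2M$ only if $U\ge2048W^2M$. By (3), the safeguard is used with probability at most $e^{-M}$.

**Step 3: A sub-optimal leader requires many accidents.** An *encounter* is the set of $w$ games played in phase $W$ of a trial against one team's leader. We define two kinds of *accident*.

- An initial team has a sub-optimal leader. This accident has weight $w_0$.
- In an encounter of $w$ games, the arm on trial is sub-optimal, its opponent is optimal, and the arm on trial wins at least $w/8$ games. This accident has weight $w$.

Given the arms and the past, an encounter is an accident with probability at most $2^we^{-24w/8}\le e^{-w}$.

We claim that a team of weight $w$ with a sub-optimal leader has accidents of total weight at least $w$ in its construction. This holds for initial teams. For a later team, consider each of the $F$ teams merged into it. If that team's leader was sub-optimal, apply the induction hypothesis. If it was optimal, the encounter with it was an accident of weight $w/F$. These $F$ contributions are disjoint, which proves the claim.

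**Step 4: Conclusion.** Let $Z$ be the total weight of all accidents. There are at most $15M/w_0\le M/4$ initial teams and at most $2^{16}W^2M/w_0\le M/4$ encounters. Reveal the initial teams one by one, and then the encounters in order. Each multiplies $e^{Z/2}$ by a factor with conditional expectation at most $1+e^{-w_0/2}\le e^{1/4}$. Therefore
$$\mathbb P(Z\ge M)\le e^{M/8-M/2}\le e^{-M/4}.$$
If the safeguard is not used and $Z<M$, the output is optimal by Step 3. The error is thus at most $e^{-M}+e^{-M/4}$. ∎

**Proof of Theorem 1.** Note that $j_0\le J$ and $|S_j|=16M_j$. The first knockout costs at most $64n$ by Lemma 1(i). The calls to Merge cost at most
$$C(J+1)^{2/3}\sum_{j\ge j_0}M_j\le2Cn,$$
and the final matches cost at most $2n$. So the budget is respected if $C_0$ is large enough.

Let $j^*=\max\{j_0,\lceil\log_2(4/p)\rceil\}$. If $\tau<C_0$ or $j^*>J$, then $\tau p\le8C_0$, and the bound is trivial for small $c$.

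Otherwise, the arms of $S_{j^*}$ come from disjoint brackets, so they are independent. By Lemma 1(i), each is sub-optimal with probability at most $1/10$. Proposition 1 shows that $x_{j^*}$ is optimal except with probability $2e^{-M_{j^*}/4}$. If it is optimal, a sub-optimal output requires a sub-optimal arm to beat an optimal one in a final match of index $j\le j^*$. Hence
$$e(T)\le2e^{-M_{j^*}/4}+\sum_{j\le j^*}e^{-M_j}\le4e^{-M_{j^*}/4}.$$
Finally,
$$M_{j^*}\ge\min\Big\{\frac{np}8,\ \frac{n}{2(J+1)^{2/3}}\Big\}\ge c\,\tau\min\{p,\lambda^{-2/3}\}.\qquad∎$$

**Proof of Corollary 1.** For each $i\ge1$ with $T_i=\lfloor T/(4i^2)\rfloor\ge1$, run Team Selection with budget $T_i$ and margin $2^{-i}$. Combine the outputs as in the last step of Algorithm 2, in decreasing order of $i$. The match that introduces output $i$ uses the largest odd number of duels not exceeding $T_i$. The total number of duels is at most $2\sum_iT_i\le T$.

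Let $i^*=\lceil\log_2(1/\Delta)\rceil$. If $T_{i^*}=0$, the bound is trivial. Otherwise Theorem 1 applies to run $i^*$, whose margin lies in $(\Delta/2,\Delta]$. Each of the at most $i^*$ matches of index $i\le i^*$ loses an optimal arm with probability at most $\exp(-c\tau/(i^*)^2)$. A union bound concludes. ∎

### A.2 Lower bound

We use the fictitious law $\mathbb Q$ and the divergence $V$ of Lemma 2, and the levels of Lemma 3. We will also use the following fact. If $\Delta\le1/4$, $q_t=\frac12+\Delta d$ and $p_t=\frac12+\Delta d'$ with $d,d'\in[-1,1]$, then
$$\chi_t\le\tfrac{16}3\Delta^2(d-d')^2.\tag{4}$$

**Proof of Theorem 2(i).**

**Step 1: The problem.** An arm is a sequence of independent *marks* $z_1,z_2,\dots$. The mark $z_L$ takes each value $(k,\theta)\in\{1,\dots,L\}^2$ with probability $8^{-L}$, and is otherwise *blank*. Write $k_L(a)$ for the first coordinate of the $L$-th mark of $a$, with $k_L(a)=0$ if that mark is blank. We have
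$$\mathbb P(z_L\text{ is not blank})=L^28^{-L}\le2^{-L}/4.\tag{5}$$
So we may restrict to arms with finitely many non-blank marks.

An arm *fails at $L$* if $z_L=(k,\theta)$ with $k\ge\theta$. It is optimal if it fails nowhere. By (5), optimal arms have probability at least $3/4$.

Let $[x]$ denote the projection of $x$ onto $[-1,1]$. Set $D_0=0$, and define $D_L(a,b)$ by the first of the following rules that applies.

1. If $a$ or $b$ fails at an index smaller than $L$, then $D_L(a,b)=D_{L-1}(a,b)$.
2. If exactly one of them fails at $L$, then $D_L(a,b)=1$ when it is $b$, and $D_L(a,b)=-1$ when it is $a$.
3. Otherwise, $D_L(a,b)=\big[D_{L-1}(a,b)+2(k_L(b)-k_L(a))/L^{1/3}\big]$.

Each $D_L$ is antisymmetric and depends only on the first $L$ marks. When both $L$-th marks are blank, $D_L(a,b)=D_{L-1}(a,b)$. So the sequence is eventually constant. Let $D$ be its limit, and set $P=\frac12+\Delta D$.

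If $a$ is optimal and $b$ first fails at $L$, then $D_L(a,b)=1$ and this value never changes. Thus (1) holds.

**Step 2: The fictitious judge.** Fix $T$ and an algorithm, and extend the algorithm as in Lemma 3. Let
$$L=\max\{1,\lfloor\tfrac12\log_2\tau\rfloor\},\qquad W=L^{1/3}.$$
In round $t$, abbreviate $I=I_t$ and $J=J_t$, and evaluate $D_{L-1}$ and $D$ at $(a_I,a_J)$. Set $q_t=\frac12+\Delta d_t$, where $d_t=D_{L-1}$ if one of the two arms fails at an index smaller than $L$, and otherwise
$$d_t=\big[D_{L-1}+2(\ell_J(t)-\ell_I(t))/W\big].$$
Let $\mathcal G$ be generated by the run of the algorithm and the marks of index smaller than $L$. Under $\mathbb Q$, the marks of index at least $L$ are independent of $\mathcal G$.

**Step 3: Hiding the boundary.** Say that $\theta\in\{1,\dots,L\}$ *splits* duel $t$ if
$$\min(k_I,k_J)<\theta\le\max(k_I,k_J)\qquad\text{and}\qquad|k_I-k_J|<W.$$
Each duel is split by fewer than $W$ values. We can therefore choose a $\mathcal G$-measurable $\theta$ that splits at most $2TW/L$ duels.

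Let $H$ be the event that every heavy arm $i$ has $z_L=(k_i,\theta)$ and only blank marks after index $L$. By (5) and Lemma 3,
$$\mathbb Q(H\mid\mathcal G)\ge\pi:=16^{-L2^{L+1}}.$$
The output has final level $L\ge\theta$, so it is sub-optimal on $H$.

**Step 4: Bounding the divergence.** Call a light arm *irregular* if it has a non-blank mark of index at least $L$. Given $\mathcal G$ and $H$, each light arm is irregular with probability at most $2^{-L}/2$. The expected number of duels involving an irregular arm is thus at most $2T2^{-L}$. For these duels, and for split duels, we use $(d_t-D)^2\le4$.

Consider any other duel, on the event $H$. Then $D=D_L$, and the $L$-th marks of the two arms have first coordinates $k_I$ and $k_J$. If rule 1 applies, $d_t=D$. Otherwise we claim that
$$D=\big[D_{L-1}+2(k_J-k_I)/W\big].$$
Under rule 3 this is the definition. Under rule 2, the failing arm has the larger final level, and $|k_I-k_J|\ge W$ because the duel is not split. The projection therefore equals the value $\pm1$ that rule 2 prescribes, which proves the claim.

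It follows that $|d_t-D|\le2r_t/W$. By Lemma 3,
$$\sum_tr_t^2\le8T\sum_{r\ge1}(2r-1)2^{-r}=24T.$$
With (4), this gives
$$\mathbb E_{\mathbb Q}[V\mid\mathcal G,H]\le\frac{16}3\Delta^2\Big(\frac{96T}{W^2}+\frac{8TW}{L}+8T2^{-L}\Big)\le600\,\tau L^{-2/3}.$$

**Step 5: Conclusion.** Lemma 2 yields $e(T)\ge\frac14\pi^2\exp(-1200\,\tau L^{-2/3})$. Since $L\ge c\lambda$ and $2^L\le2+\sqrt\tau$, both $\tau L^{-2/3}$ and $\log(1/\pi)$ are at most $C(1+\tau\lambda^{-2/3})$. ∎

**Proof of Theorem 2(ii).** Let each arm be optimal with probability $p$. Take equality in (1), and let all other duels be fair. Set $q_t=1/2$, so that under $\mathbb Q$ the run is independent of the arms.

The expected number of duels involving an optimal arm is at most $2pT$, so (4) gives $\mathbb E_{\mathbb Q}V\le11p\tau$. The output is sub-optimal with probability at least $1/2$, and $V>44p\tau$ with probability at most $1/4$. Apply the first part of Lemma 2. ∎

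### A.3 Bradley–Terry judges

**Proof of Theorem 3.** Let $g=\log\frac{1+2\Delta}{1-2\Delta}$, $L=\lfloor\frac12\log_2T\rfloor$ and $W=4L^{1/3}$. An arm has each type $k\in\{1,\dots,L\}$ with probability $4^{-L}$, and otherwise has type $0$. A non-zero type has probability $L4^{-L}\le2^{-L}/2\le1/4$.

For $\theta\in\{1,\dots,L\}$, problem $\theta$ has scores
$$\phi_\theta(k)=-k/W-g\,\mathbf 1\{k\ge\theta\},$$
and its optimal arms are those of type $k<\theta$. Since $\sigma(g)=1/2+\Delta$, it belongs to $\mathfrak B_{\Delta,3/4}$.

Extend the algorithm as in Lemma 3. Set $q_t=\sigma(x_t)$, where $x_t=(\ell_J(t)-\ell_I(t))/W$. The law $\mathbb Q$ does not depend on $\theta$, and under $\mathbb Q$ the run is independent of the types.

Let $H$ be the event that every heavy arm $i$ has type $k_i$. Given the run, $H$ has probability at least $\pi=4^{-L2^{L+1}}$. On $H$ the output has type $L$, so it is sub-optimal in every problem $\theta$.

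Write $p_t=\sigma(y_t)$ for the winning probability in problem $\theta$, and $V_\theta$ for the corresponding divergence. Direct calculation gives
$$\chi_t=\frac{\sinh^2((x_t-y_t)/2)}{\cosh^2(x_t/2)}\le(x_t-y_t)^2e^{|x_t-y_t|-|x_t|}.$$

First consider a duel in which the types of both arms equal their final levels. Put $d=|k_I-k_J|$.

- If both types are on the same side of $\theta$, then $|x_t-y_t|\le r_t/W$. Hence $\chi_t\le r_t^2e^{r_t/2}/W^2$.
- For the other $d$ values of $\theta$, we have $|x_t-y_t|\le g+r_t/W$ and $|x_t|\ge(d-r_t)/W$. Since $W\ge4$, this gives $\chi_t\le(g+r_t)^2e^{g+r_t/2}e^{-d/W}$.

As $de^{-d/W}\le W$, the average of $\chi_t$ over $\theta$ is at most
$$e^g(g+r_t)^2e^{r_t/2}\Big(\frac1{W^2}+\frac WL\Big).$$
By Lemma 3 and the inequality $\sqrt e<2$, the sum of these averages is at most $C_\Delta TL^{-2/3}$.

On $H$, every remaining duel involves a light arm of non-zero type. Given the run and $H$, the expected number of such duels is at most $2T2^{-L}$. Each has $\chi_t\le4e^{|y_t|}\le4e^{g+L/4}$. Since $e^{1/4}<2$, they also contribute at most $C_\Delta TL^{-2/3}$.

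Thus, for a uniformly random $\theta$, the conditional mean of $V_\theta$ given the run and $H$ is at most some $K\le C_\Delta TL^{-2/3}$. By Markov's inequality and averaging, some fixed $\theta$ satisfies $\mathbb Q(H,\ V_\theta\le2K)\ge\pi/2$. For this problem, Lemma 2 gives $e(T)\ge\frac14\pi^2e^{-2K}$. Finally, $\log(1/\pi)\le C\sqrt T\log T\le CT/\log^{2/3}T$. ∎

## Appendix B. Proofs for history-dependent judges

### B.1 Upper bound

**Proof of Theorem 4.** By Lemma 1(ii), the knockouts that replace Merge cost at most $\sum_{j\ge j_0}2JM_j\le4n$. So the budget is respected.

The bracket of every match is fixed in advance. Generate each duel from an independent uniform variable, in such a way that an optimal arm beats a sub-optimal one whenever this variable is at most $1/2+\Delta$. Call a match *upset* if most of its variables exceed $1/2+\Delta$. Upsets are independent, and a match of strength $x$ is upset with probability at most $e^{-x}$.

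Label a fresh arm *safe* if it is optimal. Label the winning position of a match safe if both entering positions are safe, or if exactly one is and the match is not upset. By induction, every safe position holds an optimal arm.

These labels do not depend on the judge, and they are independent across disjoint brackets. Lemma 1 and the proof of Theorem 1 therefore apply to them, with Lemma 1(ii) in place of Proposition 1. They give $e(T)\le3e^{-M_{j^*}}$ when $j^*\le J$, where now $M_{j^*}\ge\min\{np/8,\ n/(2(J+1))\}$. The remaining cases are trivial, as before. ∎

### B.2 Lower bound

**Proof of Theorem 5.** Let $L=\max\{1,\lfloor\frac12\log_2\tau\rfloor\}$, and extend the algorithm as in Lemma 3. Each arm is sub-optimal with probability $2^{-L}$.

Set $q_t=\frac12+\Delta$ if $N_{I_t}(t)\le N_{J_t}(t)$, and $q_t=\frac12-\Delta$ otherwise. The true judge uses $q_t$ when both arms are optimal or both are sub-optimal, and otherwise satisfies (1) with equality. Under $\mathbb Q$ the run is independent of the arms.

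Let $E_k=\{i:N_i\ge s_k\}$. Since the $s_k$ double,
$$\sum_{k=1}^Ls_k|E_k|\le2\sum_iN_i=8T.$$
Given the run, choose $k$ with $s_k|E_k|\le8T/L$. Let $H$ be the event that all arms in $E_k$ are sub-optimal. The set $E_k$ contains the output and consists of heavy arms. So $H$ implies an error and has conditional probability at least $\pi=2^{-L2^{L+1}}$.

By (4), $\chi_t\le22\Delta^2$. Moreover, $\chi_t=0$ unless a sub-optimal arm meets an optimal arm whose current count is at least as large. On $H$, such duels are of two kinds.

- The sub-optimal arm is in $E_k$. Its opponent is then outside $E_k$, so both current counts are below $s_k$. There are at most $s_k|E_k|\le8T/L$ such duels.
- The sub-optimal arm is outside $E_k$. Given the run and $H$, the expected number of such duels is at most $4T2^{-L}\le4T/L$.

The conditional mean of $V$ is thus at most $264\,\tau/L$. Apply Lemma 2, noting that $L\ge c\lambda$ and $\log(1/\pi)\le C(1+\tau/\lambda)$. ∎

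## Appendix C. Technical lemmas

The first lemma adapts arguments of [6, 12].

**Lemma 1 (Knockouts).**

*(i) A knockout among $2^j$ fresh arms, with strength $i+2$ in round $i$, costs at most $4\cdot2^j$. If $2^jp\ge4$, its winner is sub-optimal with probability at most $1/10$.*

*(ii) A knockout among $w=2^h$ arms, with strength $2^{i-1}+2$ in round $i$, costs at most $2wh$. If the entrants are independent and each is sub-optimal with probability at most $1/10$, the winner is sub-optimal with probability at most $e^{-w}$.*

*Proof.* (i) The cost is at most $2^j\sum_{i\ge1}(i+2)2^{-i}=4\cdot2^j$. There is no optimal entrant with probability at most $e^{-4}$. Otherwise, follow the path of the first optimal entrant through the bracket. The holder of this path first becomes sub-optimal in round $i$ with probability at most $e^{-i-2}$. Finally, $e^{-4}+\sum_{i\ge1}e^{-i-2}<1/10$.

(ii) Each round costs at most $3w/2$. We show by induction that a survivor of round $i$ is sub-optimal with probability at most $u_i=e^{-2^i}/3$. This holds for $i=0$. For $i\ge1$, independence bounds this probability by
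$$u_{i-1}^2+2u_{i-1}e^{-2^{i-1}-2}\le u_i.\qquad∎$$

For the next lemma, fix a problem and an algorithm. Let $p_t\in(0,1)$ be the probability that arm $I_t$ wins duel $t$, given the arms and the past. Let $\mathbb Q$ be the law obtained by replacing $p_t$ with another function $q_t\in(0,1)$ of the same information. The laws of the arms and of the algorithm's randomness are unchanged. Put
$$\chi_t=\frac{(q_t-p_t)^2}{p_t(1-p_t)},\qquad V=\sum_t\chi_t.$$

**Lemma 2 (Change of measure).** *For every $K\ge0$,*
$$e(T)\ge e^{-K}\,\mathbb Q(\hat a_T\notin\mathcal A^*,\ V\le K)^2.$$
*In particular, suppose that an event $H$ implies $\hat a_T\notin\mathcal A^*$, and that for some $\sigma$-field $\mathcal G$ we have $\mathbb Q(H\mid\mathcal G)\ge\pi$ and $\mathbb E_{\mathbb Q}[V\mid\mathcal G,H]\le K$. Then $e(T)\ge\frac14\pi^2e^{-2K}$.*

*Proof.* Let $\Lambda=d\mathbb Q/d\mathbb P$, which is a product with one factor per duel. Under $\mathbb Q$, the conditional mean of the $t$-th factor is
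$$\frac{q_t^2}{p_t}+\frac{(1-q_t)^2}{1-p_t}=1+\chi_t\le e^{\chi_t}.$$
Hence $\mathbb E_{\mathbb Q}[\Lambda e^{-V}]\le1$. For $E=\{\hat a_T\notin\mathcal A^*,\ V\le K\}$, the Cauchy–Schwarz inequality gives
$$\mathbb Q(E)^2\le\mathbb P(E)\,\mathbb E_{\mathbb Q}[\Lambda\mathbf 1_E]\le e(T)\,e^K.$$
For the second statement, Markov's inequality gives $\mathbb Q(H,\ V\le2K)\ge\pi/2$. ∎

For the last lemma, *extend* an algorithm by playing its chosen output in $T$ further duels against any other arm. This does not change its output or its error. Let $N_i(t)$ be the number of duels involving arm $i$ up to and including round $t$, and let $N_i=N_i(2T)$. The count $N_i(t)$ is known before the outcome of round $t$, and $\sum_iN_i=4T$.

Given an integer $L\ge1$, let $s_k=2^{k-L}T$ for $1\le k\le L$. Define the *level* and the *final level* of arm $i$ by
$$\ell_i(t)=|\{k:N_i(t)\ge s_k\}|,\qquad k_i=\ell_i(2T).$$
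An arm is *heavy* if $k_i\ge1$, and *light* otherwise. The *lag* of duel $t$ is
$$r_t=\max_{i\in\{I_t,J_t\}}\big(k_i-\ell_i(t)\big).$$

**Lemma 3 (Levels).** *In every run, the output has final level $L$, there are at most $2^{L+1}$ heavy arms, and for each integer $r\ge0$ at most $8T2^{-r}$ duels have $r_t\ge r$.*

*Proof.* The output plays at least $T=s_L$ duels. There are at most $4T/s_1=2^{L+1}$ heavy arms. The last claim is trivial for $r=0$. For $r\ge1$, the inequality $k_i-\ell_i(t)\ge r$ implies
$$N_i(t)<s_{k_i-r+1}=2^{1-r}s_{k_i}\le2^{1-r}N_i.$$
This holds in at most $2^{1-r}N_i$ of the duels of arm $i$. Summing over $i$ concludes the proof. ∎
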